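\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ps}{\mathbb{P}}
\newcommand{\Px}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{OPT}}

\title{The Sample Complexity of Average Individual Fairness:\\ Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average individual fairness, introduced by Kearns, Roth and Sharifi-Malvajerdi, requires individuals to have nearly equal error rates, where each rate is an average over a distribution of classification tasks. We determine how many individuals and how many tasks are needed to learn under this constraint. The benchmark is the most accurate rule that keeps all error rates within $\alpha$ of a common value. The learner must come within $\eps$ of its error while keeping all but a $\beta$ fraction of the rates within $\alpha+\tau$ of a common value. Let $\kappa=\tau+\alpha\eps$. For classes of VC dimension $d$ and constant confidence, the answer is
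\[
n=\Theta\Big(\frac{d}{\eps^2}+\frac{d}{\beta\kappa^2}\Big)\ \text{individuals}
\qquad\text{and}\qquad
m=\Theta\Big(\frac{\log(1/\beta)}{\kappa^2}\Big)\ \text{tasks}.
\]
One oracle-efficient algorithm attains both bounds, and each lower bound holds however large the other sample is. The previous guarantee allowed $\tau=5\alpha$ and used $\widetilde O(d/(\alpha^6\beta^2\eps^4))$ individuals and $\widetilde O(1/(\alpha^4\eps^4))$ tasks.
\end{abstract}

\section{Introduction}

Most fairness guarantees for classifiers take one of two forms. Some compare averages over groups (Hardt et al., 2016). These can be checked from data, but they say little about any one person. Others compare pairs of people through a similarity metric (Dwork et al., 2012), which someone has to supply. Kearns, Roth and Sharifi-Malvajerdi (2019), henceforth KRS, found a third option for settings in which each person is classified many times. Every person then has an error rate of their own, averaged over tasks, and one can require these rates to be nearly equal. KRS call this \emph{average individual fairness} (AIF).

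Learning under AIF uses two samples, one of $n$ individuals and one of $m$ tasks, and the result has to hold for new individuals facing new tasks. The main theorem of KRS shows that polynomial sample sizes suffice, given an oracle for unconstrained learning. Its two requirements compound: $m$ grows with the fourth power of both the inverse fairness tolerance and the inverse excess error, and $n$ grows linearly with $m$. This paper finds the sample sizes that the problem itself requires.

\subsection{Our Results}

Let $\Hs$ have VC dimension $d$. Fix a fairness level $\alpha$, a slack $\tau\ge0$ and an excess error $\eps$, and put $\kappa=\tau+\alpha\eps$. We give an oracle-efficient algorithm that uses
\[
n=O\Big(\big(d+\log\tfrac1\delta\big)\Big(\frac1{\eps^2}+\frac1{\beta\kappa^2}\Big)\Big)
\qquad\text{and}\qquad
m=O\Big(\frac{1}{\kappa^2}\log\frac1{\beta\delta}\Big).
\]
With probability $1-\delta$, the mapping from tasks to classifiers that it returns has two properties (Theorem~\ref{thm:main}).
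\begin{enumerate}
\item \emph{Accuracy}: its error exceeds that of the best $\alpha$-fair mapping by at most $\eps$.
\item \emph{Fairness}: all but a $\beta$ fraction of individuals have error rates within $\alpha+\tau$ of a common value.
\end{enumerate}
Theorem~\ref{thm:lower} gives lower bounds, valid once $\alpha,\tau,\beta,\eps,\delta$ are below a universal constant. They show that $m$ is optimal up to a constant factor, and that $n$ is optimal up to a constant factor whenever $\log(1/\delta)=O(d)$. For constant $\delta$ the comparison with KRS is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|c|}
\hline
& AIF guarantee & excess error & tasks $m$ & individuals $n$\\\hline
KRS & $(6\alpha,2\beta)$ & $O(\eps+\alpha\beta)$ & $\widetilde O\big(\frac1{\alpha^4\eps^4}\big)$ & $\widetilde O\big(\frac d{\alpha^6\beta^2\eps^4}\big)$\\\hline
Here, $\tau=\alpha$ & $(2\alpha,\beta)$ & $\eps$ & $\Theta\big(\frac{\log(1/\beta)}{\alpha^2}\big)$ & $\Theta\big(\frac d{\eps^2}+\frac d{\alpha^2\beta}\big)$\\\hline
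Here, $\tau=0$ & $(\alpha,\beta)$ & $\eps$ & $\Theta\big(\frac{\log(1/\beta)}{\alpha^2\eps^2}\big)$ & $\Theta\big(\frac d{\alpha^2\beta\eps^2}\big)$\\\hline
\end{tabular}
\end{center}

In the regime studied by KRS, the number of tasks therefore depends neither on the hypothesis class nor on the target accuracy. The last row gives up nothing in $\alpha$ and still uses fewer samples of each kind than the first.

We leave open the exact dependence of $n$ on $\delta$ when $\log(1/\delta)\gg d$. The lower bounds are for the worst class of a given VC dimension. We treat error rates only, and not the false positive variant in the appendix of KRS. We have not optimized constants.

\subsection{Additional Related Work}

We know of no earlier improvement to the bounds of KRS, and of no earlier lower bounds for their model. From KRS we take the model, the game between a Learner and an Auditor (which follows Agarwal et al., 2018, and Freund and Schapire, 1996), and the use of dual weights to define a mapping on new tasks. Updating dual weights with one fresh sample per round is standard in stochastic approximation (Nemirovski et al., 2009) and online allocation (Agrawal and Devanur, 2015; Gupta and Molinaro, 2016; Devanur et al., 2019). Zhang et al.\ (2023) use the small entropic diameter of the capped simplex to minimize an average of the $k$ largest risks, as we do. These works have a fixed finite list of constraints, whereas ours are themselves sampled.

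Generalization over individuals resembles margin theory for voting classifiers. There the uniform bound has an unavoidable logarithmic factor; see H{\o}gsgaard (2026), whose proof, like ours, applies a Rademacher bound to a small subset of the sample. Larsen and Ritzert (2022) avoid this factor in boosting through a second majority vote. A mapping into distributions over $\Hs$ permits only averaging, so we use bagging (Breiman, 1996). Larsen (2023) proved that bagging is an optimal PAC learner. Montasser (2026) and Hanneke and Shaeiri (2026) gave leave-one-out analyses of bagged majority votes in robust learning, and our subsampling scheme is that of Hanneke and Shaeiri. The passage from leave-one-out bounds to high probability bounds is due to Aden-Ali et al.\ (2023).

To these ideas we add a leave-one-out inequality for averaged real-valued violations that does not assume in-sample feasibility, a way to choose the fairness penalty without a union bound over its candidate values, and the lower bound constructions.

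\section{Model and Preliminaries}

Individuals $x\in\mathcal X$ are drawn from $\Px$. Tasks are functions $f:\mathcal X\to\{0,1\}$ drawn from $\Q$. The class $\Hs$ has VC dimension $d$ and contains both constant classifiers, so $d\ge1$. A \emph{mapping} $\psi$ assigns to each task $f$ a distribution $\psi_f\in\Delta(\Hs)$. As in KRS, a learner receives $X\sim\Px^n$ and the labels on $X$ of $m$ independent tasks from $\Q$. It outputs a mapping that sees a new task only through that task's labels on $X$. We make the usual measurability assumptions.

\subsection{Fairness and the Learning Goal}

\begin{definition}[Error Rates and AIF; KRS]
The individual and overall error rates of $\psi$ are
\[
\Er(x,\psi)=\E_{f\sim\Q}\,\Ps_{h\sim\psi_f}[h(x)\ne f(x)],\qquad \err(\psi)=\E_{x\sim\Px}\,\Er(x,\psi).
\]
The mapping is $(\alpha,\beta)$-AIF if $\Ps_{x\sim\Px}(|\Er(x,\psi)-\gamma|>\alpha)\le\beta$ for some $\gamma\in[0,1]$. We write $\opt(\alpha)$ for the infimum of $\err(\psi)$ over all $(\alpha,0)$-AIF mappings.
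\end{definition}

The \emph{coin} mapping, which picks a uniformly random constant classifier, gives everyone error rate $1/2$. So the infimum is over a nonempty set.

\begin{definition}[Success]
Given $\alpha,\tau,\beta,\eps$, a mapping $\psi$ is \emph{successful} for $(\Px,\Q)$ if it is $(\alpha+\tau,\beta)$-AIF and $\err(\psi)\le\opt(\alpha)+\eps$.
\end{definition}

Throughout, $\alpha,\tau\in[0,1]$, $\ \beta,\eps,\delta\in(0,1/2]$, and $\kappa=\tau+\alpha\eps>0$.

\subsection{Notations}

\begin{itemize}
\item A \emph{pair} $u=(\psi,\gamma)$ consists of a mapping and a number $\gamma\in[0,1]$. Its \emph{violation} at $x$ is
\[
v(x;u)=\big(|\Er(x,\psi)-\gamma|-\alpha\big)_+\in[0,1].
\]
Pairs are averaged by mixing the mappings and averaging the numbers. The violation is convex in $u$.
\item The cost sensitive classification oracle for $\Hs$ receives finitely many points, with a real cost for each label of each point, and returns an $h\in\Hs$ of least total cost. Ties are broken deterministically. An algorithm is \emph{oracle-efficient} if it uses polynomially many oracle calls and arithmetic operations.
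\item The $\sigma_i$ are independent uniform signs, and $\log$ is the natural logarithm.
\end{itemize}

\section{Learning subject to AIF}\label{sec:upper}

We replace the fairness constraints by a penalty, solve the penalized problem on random subsamples of the individuals, and average the solutions. Separate data are used to choose the size of the penalty. All proofs are in the Appendix.

Let $\rho=\kappa/1000$ and $\delta_0=\delta/32$. For a sufficiently large universal constant $C$, set
\begin{gather*}
n_0=\Big\lceil C\,\frac{d+\log(1/\delta)}{\eps^2}\Big\rceil,\qquad
k=\Big\lceil C\,\frac{d+\log(1/\delta)}{\rho^2}\Big\rceil,\qquad
n_1=\Big\lceil\frac{8k}\beta\Big\rceil,\\
T=\Big\lceil\frac C{\rho^2}\log\frac1{\beta\delta}\Big\rceil,\qquad
L=\Big\lceil\log_2\frac{64}\eps\Big\rceil,\qquad
K=\Big\lceil\frac C{\rho^2}\log\frac L{\beta\delta}\Big\rceil.
\end{gather*}
The individuals are split into $X^0$, of size $n_0$, and $X^1,X^2$, of size $2n_1$ each. The tasks are split into $F^1=(f_1,\dots,f_T)$ and $F^2$, also of size $T$. The parameters $L$ and $K$ affect only the running time.

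\subsection{The Penalized Learning Problem}

We start from the fact that the class of all mappings is no more complex than $\Hs$. This is why $n$ need not grow with $m$.

\begin{lemma}[Complexity of Mappings]\label{lem:rad}
There is a universal constant $c_0\ge1$ such that for all $x_1,\dots,x_s$,
\[
\E\sup_\psi\sum_{i=1}^s\sigma_i\Er(x_i,\psi)\le c_0\sqrt{ds},\qquad
\E\sup_u\sum_{i=1}^s\sigma_iv(x_i;u)\le c_0\sqrt{ds}.
\]
\end{lemma}

Accuracy is measured on $X^0$. Let $e_f(h)$ be the fraction of $X^0$ on which $h$ and $f$ disagree, and put
\[
R_f(h)=e_f(h)-\min_{h'\in\Hs}e_f(h'),\qquad R(\psi)=\E_{f\sim\Q}\E_{h\sim\psi_f}R_f(h)\in[0,1].
\]
Fairness is measured on a sequence $S=(x_1,\dots,x_s)$ with $s\le2n_1$. Let $V_S(u)$ be the average of the $k$ largest values among $v(x_1;u),\dots,v(x_s;u)$, padding with zeros if $s<k$. For a penalty $B>0$, define
\begin{equation}\label{eq:pen}
G_S(B)=\min_{u=(\psi,\gamma)}\big\{R(\psi)+B\,V_S(u)\big\}.
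\end{equation}
This function of $B$ is concave. Taking the most accurate classifier for each task shows that $0\le G_S(B)\le B$, and taking the coin shows that $G_S(B)\le1$.

\subsection{The Two-player Game and the Learner's Best Response}

Define a vector $r_f(u)\in\mathbb R^{2s+k}$ with two coordinates for each individual in $S$,
\[
r_f(u)_{i,\pm}=\pm\big(\Ps_{h\sim\psi_f}[h(x_i)\ne f(x_i)]-\gamma\big)-\alpha,
\]
and $k$ dummy coordinates equal to zero. Let $r(u)=\E_{f\sim\Q}\,r_f(u)$. The Auditor plays in the capped simplex $\Lambda=\{\lambda\in[0,1/k]^{2s+k}:\sum_a\lambda_a=1\}$. At most one of $r(u)_{i,+}$ and $r(u)_{i,-}$ is positive, and a positive one equals $v(x_i;u)$. Hence $V_S(u)=\max_{\lambda\in\Lambda}\lambda\cdot r(u)$, and $G_S(B)$ is the value of the game
\[
\Ls(u,\lambda)=R(\psi)+B\,\lambda\cdot r(u).
\]
Tasks and hypotheses enter this game only through their finitely many label patterns on $X^0$ and $S$. So the game has a saddle point.

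Given $\lambda$, put $w_i=\lambda_{i,+}-\lambda_{i,-}$. The pair $\textbf{BEST}(\lambda)$ defined by
\begin{equation}\label{eq:best}
\gamma=\one\Big[\sum_iw_i>0\Big],\qquad
\psi_f\in\argmin_{h\in\Hs}\Big\{e_f(h)+B\sum_iw_i\one[h(x_i)\ne f(x_i)]\Big\}
\end{equation}
minimizes $\Ls(\cdot,\lambda)$ whatever the task distribution is. It is stored as the weight vector $w$, and one oracle call evaluates it on a task. Since $\|w\|_1\le1$, comparison with a minimizer of $e_f$ shows that
\begin{equation}\label{eq:range}
0\le R_f(h)\le B\quad\text{for every minimizer $h$ in \eqref{eq:best}}.
\end{equation}
Thus all sampling errors over tasks scale with $B$. This allows the accuracy to be much finer than $1/\sqrt m$.

\subsection{\textbf{AIF-Bag}: Implementation}

The basic subroutine plays the game for $T$ rounds and spends one task per round. It returns a pair together with a number $q_S$ that estimates the pair's unfairness.

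\begin{quote}
\textbf{Subroutine 1: PASS$(S,B)$.} For $t=1,\dots,T$, let
\[
\lambda_t=\argmax_{\lambda\in\Lambda}\Big\{\frac\rho8\sum_{t'<t}\lambda\cdot r_{f_{t'}}(u_{t'})-\sum_a\lambda_a\log\lambda_a\Big\},\qquad u_t=\textbf{BEST}(\lambda_t).
\]
Return $u_S=(\psi_S,\gamma_S)=\frac1T\sum_tu_t$ and $q_S=\frac1T\sum_t\lambda_t\cdot r_{f_t}(u_t)$.
\end{quote}

The vector $\lambda_t$ consists of exponential weights, rescaled and truncated at $1/k$. It can be found by sorting.

A \emph{half-sample} of a sequence keeps each entry independently with probability $1/2$ and lists the kept entries in uniformly random order. For a sequence $X$ of length $2n_1$, we write $S\sim X$ when $j$ is uniform in $\{n_1,\dots,2n_1-1\}$ and $S$ is a half-sample of the first $j$ entries of $X$.

\begin{quote}
\textbf{Subroutine 2: BAG$(B)$.} Draw $K$ independent subsamples $S\sim X^1$ and run PASS$(S,B)$ on each, always with the same tasks $F^1$. Return the averages $u=(\psi,\gamma)$ and $q$ of the outputs.
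\end{quote}

The slope of \eqref{eq:pen} in $B$ measures how unfair its solution is, so we look for a penalty at which the slope is of order $\rho$. Let $\widehat G_S(B)$ be \eqref{eq:pen} with $\Q$ replaced by the uniform distribution on $F^2$. It can be computed to within $B\rho$ with $O(T^2)$ oracle calls (Appendix~\ref{app:scale}).

\begin{quote}
\textbf{Subroutine 3: SCALE.} Let $B_l=2^{l-L}/\rho$. For $l=0,\dots,L+1$, compute $\widehat G_S(B_l)$ to within $B_l\rho$ for $K$ independent subsamples $S\sim X^2$, and call the average $\widetilde G(B_l)$. Return the smallest $B\in\{B_0,\dots,B_L\}$ with $(\widetilde G(2B)-\widetilde G(B))/B\le48\rho$, or $B_L$ if there is none.
\end{quote}

\begin{quote}
\textbf{Algorithm: AIF-Bag.}
\begin{enumerate}
\item Let $\widehat B$ be the output of SCALE.
\item Let $(u^-,q^-)=\text{BAG}(\widehat B/2)$ and $(u^+,q^+)=\text{BAG}(2\widehat B)$.
\item Let $p=24\rho/\max\{q^-,24\rho\}$ and $(\psi,\gamma)=p\,u^-+(1-p)\,u^+$.
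\item Output $\widehat\psi=(1-\eps/2)\,\psi+(\eps/2)\,\text{coin}$.
\end{enumerate}
\end{quote}

\subsection{Generalization Theorems}

Until Theorem~\ref{thm:main}, the sample $X^0$ is fixed. For a given $B$, let $\bar u=(\bar\psi,\bar\gamma)$, $\bar q$, $\bar V$ and $\bar G(B)$ be the expectations over $S\sim X^1$ of $u_S$, $q_S$, $V_S(u_S)$ and $G_S(B)$. Define also the deterministic functions
\[
G(B)=\E_{X^1}\bar G(B),\qquad \Gamma(B)=\frac{G(2B)-G(B)}B.
\]
We first consider new tasks. Recall that $R$, $V_S$ and $G_S$ all refer to the true distribution $\Q$.

\begin{theorem}[Generalization over $\Q$]\label{thm:Q}
Fix $X^1$ and $B$. With probability at least $1-2\delta_0$ over $F^1$,
\[
\bar V\le\bar q+2\rho\qquad\text{and}\qquad R(\bar\psi)+B\bar q\le\bar G(B)+B\rho.
\]
\end{theorem}

The cap on the Auditor's weights makes the cost of this theorem logarithmic in $n_1/k=O(1/\beta)$ rather than in $n_1$. We next consider new individuals.

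\begin{theorem}[Generalization over $\Px$]\label{thm:P}
Fix $F^1$ and $B$. With probability at least $1-\delta_0$ over $X^1$,
\[
\Ps_{x\sim\Px}\big(v(x;\bar u)>4\bar V+8\rho\big)\le\beta/4.
\]
\end{theorem}

The proof looks at the sample points that the bag treats badly when they are left out. After averaging over subsamples, these points form a fixed set. Lemma~\ref{lem:rad} can then be applied to that set alone, so no union bound over subsets is needed.

The next two lemmas describe the output of BAG and the penalty chosen by SCALE.

\begin{lemma}[Guarantees at a Fixed Penalty]\label{lem:bag}
Fix $B$ and an $(\alpha,0)$-AIF mapping $\psi^\star$. With probability at least $1-9\delta_0$, the output of \textup{BAG}$(B)$ satisfies:
\begin{enumerate}
\item[(i)] $q\ge-3\rho$ and $\Ps_{x\sim\Px}(v(x;u)>4q+21\rho)\le\beta/2$;
\item[(ii)] $R(\psi)\le R(\psi^\star)+B(3\rho-q)$;
\item[(iii)] $\Gamma(B)-9\rho\le q\le\Gamma(B/2)+9\rho$.
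\end{enumerate}
\end{lemma}

\begin{lemma}[Choice of the Penalty]\label{lem:scale}
With probability at least $1-13\delta_0$, we have $\Gamma(\widehat B)\le63\rho$, and either $\widehat B=B_0$ or $\Gamma(\widehat B/2)\ge33\rho$.
\end{lemma}

By (ii), a noticeably unfair solution is more accurate than the benchmark. Step 3 of the algorithm mixes in just enough of such a solution to pay for the excess error of the fair one. In Lemma~\ref{lem:scale}, concavity means that the empirical slopes need to be accurate at only two fixed penalties. The size of the grid therefore does not enter the sample sizes. We can now state the main theorem.

\begin{theorem}[Simultaneous Generalization over $\Px$ and $\Q$]\label{thm:main}
For all $\Px$ and $\Q$, with probability at least $1-\delta$, the output $\widehat\psi$ of \textbf{AIF-Bag} is $(\alpha+\tau,\beta)$-AIF and satisfies $\err(\widehat\psi)\le\opt(\alpha)+\eps$. The algorithm uses
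\[
n=O\Big(\big(d+\log\tfrac1\delta\big)\Big(\frac1{\eps^2}+\frac1{\beta\kappa^2}\Big)\Big)\ \text{individuals}
\quad\text{and}\quad
m=O\Big(\frac1{\kappa^2}\log\frac1{\beta\delta}\Big)\ \text{tasks},
\]
where $\kappa=\tau+\alpha\eps$. It is oracle-efficient and makes $O(LKT^2)$ oracle calls. Drawing a classifier from $\widehat\psi_f$ for a new task $f$ takes at most one more call.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

Let $\Hs_d$ be the class of binary functions on $\{1,\dots,d\}\times\mathbb N$ that depend only on the first coordinate. It has VC dimension $d$ and contains the constants.

\begin{theorem}[Necessary Sample Sizes]\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $d\ge1$, $\ \alpha,\tau\in[0,c]$ and $\beta,\eps,\delta\in(0,c]$, with $\kappa=\tau+\alpha\eps>0$. Suppose that a learner for $\Hs_d$, possibly randomized and inefficient, uses $n$ individuals and $m$ tasks and is successful with probability at least $1-\delta$ for every $(\Px,\Q)$. Then
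\[
n\ge c\,\Big(\frac d{\eps^2}+\frac d{\beta\kappa^2}\Big)\qquad\text{and}\qquad m\ge\frac c{\kappa^2}\log\frac1{\beta\delta}.
\]
\end{theorem}

In the main construction, half of the tasks determine accuracy. They place two large groups at opposite ends of the permitted range of error rates, and they push $\Theta(d/\kappa^2)$ marked individuals, of total mass $\Theta(\beta)$, just outside it. The remaining tasks are pure noise. The benchmark uses the noise tasks to compensate the marked individuals, by following their majority label. A successful learner has to compensate them too. To do so it must have many of them in its sample, which bounds $n$, and it must recognize them, which bounds $m$.

\section*{References}
{\small
Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. \emph{FOCS}. arXiv:2304.09167.

Agarwal, A., Beygelzimer, A., Dud\'ik, M., Langford, J., and Wallach, H. (2018). A reductions approach to fair classification. \emph{ICML}.

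Agrawal, S. and Devanur, N. R. (2015). Fast algorithms for online stochastic convex programming. \emph{SODA}. arXiv:1410.7596.

Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Breiman, L. (1996). Bagging predictors. \emph{Machine Learning}, 24.

Devanur, N. R., Jain, K., Sivan, B., and Wilkens, C. A. (2019). Near optimal online algorithms and fast approximation algorithms for resource allocation problems. \emph{Journal of the ACM}. arXiv:1903.03944.

Dwork, C., Hardt, M., Pitassi, T., Reingold, O., and Zemel, R. (2012). Fairness through awareness. \emph{ITCS}.

Freund, Y. and Schapire, R. E. (1996). Game theory, on-line prediction and boosting. \emph{COLT}.

Gupta, A. and Molinaro, M. (2016). How the experts algorithm can help solve LPs online. \emph{Mathematics of Operations Research}. arXiv:1407.5298.

Hanneke, S. and Shaeiri, A. (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

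Hardt, M., Price, E., and Srebro, N. (2016). Equality of opportunity in supervised learning. \emph{NIPS}.

H{\o}gsgaard, M. M. (2026). Tight generalization bound for AdaBoost. arXiv:2607.26838.

Kearns, M., Roth, A., and Sharifi-Malvajerdi, S. (2019). Average individual fairness: Algorithms, generalization and experiments. \emph{NeurIPS}. arXiv:1905.10607.

Larsen, K. G. (2023). Bagging is an optimal PAC learner. \emph{COLT}.

Larsen, K. G. and Ritzert, M. (2022). Optimal weak to strong learning. \emph{NeurIPS}.

Montasser, O. (2026). Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19.

Shalev-Shwartz, S. (2012). Online learning and online convex optimization. \emph{Foundations and Trends in Machine Learning}, 4.

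Shalev-Shwartz, S. and Ben-David, S. (2014). \emph{Understanding Machine Learning}. Cambridge University Press.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Zhang, L., et al.\ (2023). Stochastic approximation approaches to group distributionally robust optimization and beyond. arXiv:2302.09267.
\par}

\appendix
\section*{Appendix}
\section{Proofs of Section \ref{sec:upper}}

\subsection{Preliminary Tools}

We use four standard results.

\textbf{Rademacher bounds} (Vershynin, 2018, Section 8.3; Shalev-Shwartz and Ben-David, 2014, Chapter 26). A binary class of VC dimension $d\ge1$ satisfies $\E\sup_h\sum_{i\le s}\sigma_ih(x_i)\le c_1\sqrt{ds}$ for a universal $c_1$. Composing a real-valued class with a $1$-Lipschitz function does not increase such an expected supremum. If a $[0,1]$-valued class has expected supremum at most $as$ on every $s$ points, then with probability $1-\delta$ over an i.i.d.\ sample of size $s$, all its empirical means are within $2a+\sqrt{\log(2/\delta)/(2s)}$ of their expectations.

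\textbf{Regularized leader} (Shalev-Shwartz, 2012, Theorem 2.11). Consider follow-the-regularized-leader with the entropy regularizer and rate $\eta$, on a closed convex subset of the simplex where the entropy varies by at most $H$. Against $T$ linear payoffs of sup norm at most $2$, its regret is at most $H/\eta+4\eta T$.

\textbf{Azuma--Hoeffding.} Call $M$ a \emph{noise average} if it is the average of $T$ martingale differences, each of which lies, given the past, in an interval of length $1$. Then $\E e^{\theta M}\le e^{\theta^2/(8T)}$ for all real $\theta$.

\textbf{Self-bounding functions} (Boucheron et al., 2013, Theorem 6.12). Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be a function of all but the $i$th. If $0\le Z-Z_i\le1$ for all $i$ and $\sum_i(Z-Z_i)\le Z$, then $\log\E e^{\theta(Z-\E Z)}\le(e^\theta-\theta-1)\E Z$ for all real $\theta$.

Put $D=4n_1+k$. This bounds the number of coordinates in every game, and $D/k=O(1/\beta)$. For large $C$,
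\begin{equation}\label{eq:params}
c_0\sqrt{d/k}\le\rho,\qquad 2e^{-\rho^2k/8}\le\delta_0,\qquad \rho^2T\ge16\log\frac{2D}{k\delta_0}.
\end{equation}
On $\Lambda$ the entropy lies between $\log k$ and $\log D$. So the Auditor's average regret in PASS is at most
\begin{equation}\label{eq:regret}
\frac{8\log(D/k)}{\rho T}+\frac\rho2\le\rho.
\end{equation}

Call a family of random variables \emph{light} if there is a single $\theta>0$ such that $\E e^{\theta(Z-\rho)}\le\delta_0$ for every member $Z$. Write $\|M\|_\Lambda=\max_{\lambda\in\Lambda}\sum_a\lambda_a|M_a|$.

\begin{lemma}\label{lem:light}
\begin{enumerate}
\item[(a)] A fixed convex combination of members of a light family is at most $\rho$ with probability at least $1-\delta_0$. The members need not be independent.
\item[(b)] The variables $|M|$, for noise averages $M$, and $\|M\|_\Lambda$, for vectors $M$ of noise averages, form a light family.
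\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Jensen's and Markov's inequalities. For (b), take $\theta=4\rho T$. A noise average satisfies $\E e^{\theta(|M|-\rho)}\le2e^{-2\rho^2T}$. For a vector, convexity and the cap give $e^{\theta\|M\|_\Lambda}\le\frac1k\sum_ae^{\theta|M_a|}$. Hence $\E e^{\theta(\|M\|_\Lambda-\rho)}\le(2D/k)e^{-2\rho^2T}$. Both bounds are at most $\delta_0$ by \eqref{eq:params}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rad}]
For every choice of signs,
\[
\sup_\psi\sum_i\sigma_i\Er(x_i,\psi)\le\E_{f\sim\Q}\max_{h\in\Hs}\sum_i\sigma_i\one[h(x_i)\ne f(x_i)].
\]
For fixed $f$, the class of indicators on the right has VC dimension $d$. So the expectation over the signs is at most $c_1\sqrt{ds}$. Subtracting a free parameter $\gamma\in[0,1]$ adds at most $\E|\sum_i\sigma_i|\le\sqrt s$. Finally, $z\mapsto(|z|-\alpha)_+$ is $1$-Lipschitz. Take $c_0=c_1+1$.
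\end{proof}

\subsection{Proof of Theorem \ref{thm:Q}: Generalization over $\Q$}

Fix $S$, and in the run PASS$(S,B)$ put
\[
M_S=\frac1T\sum_t\big(r(u_t)-r_{f_t}(u_t)\big),\qquad
M'_S=\frac1T\sum_t\lambda_t\cdot\big(r(u_t)-r_{f_t}(u_t)\big).
\]
Both $\lambda_t$ and $u_t$ are determined by $f_1,\dots,f_{t-1}$. So $M'_S$ and the coordinates of $M_S$ are noise averages. Since $r$ is affine, \eqref{eq:regret} gives
\[
V_S(u_S)\le\max_{\lambda\in\Lambda}\frac1T\sum_t\lambda\cdot r_{f_t}(u_t)+\|M_S\|_\Lambda\le q_S+\rho+\|M_S\|_\Lambda.
\]
Each $u_t$ is an exact best response under $\Q$, so $\Ls(u_t,\lambda_t)\le G_S(B)$. Therefore
\[
R(\psi_S)+Bq_S=\frac1T\sum_t\Ls(u_t,\lambda_t)-BM'_S\le G_S(B)+B|M'_S|.
\]
Average both inequalities over $S\sim X^1$, and apply Lemma~\ref{lem:light} to $\E_S\|M_S\|_\Lambda$ and to $\E_S|M'_S|$. \qed

\subsection{Proof of Theorem \ref{thm:P}: Generalization over $\Px$}

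With $X^0$, $F^1$ and $B$ fixed, $u_S$ is a function of $S$. For a sequence $Y$, let $u[Y]$ and $V[Y]$ be the expectations of $u_S$ and $V_S(u_S)$ over a half-sample $S$ of $Y$. Neither depends on the order of $Y$. Define
\[
\ell(Y,x)=\big(v(x;u[Y])-2V[Y]-4\rho\big)_+\in[0,1],
\]
and let $Y^{-i}$ be $Y$ without its $i$th entry.

\begin{lemma}[Leave-one-out Inequality]\label{lem:loo}
For every $Y=(x_1,\dots,x_t)$ with $t\le2n_1$,
\[
\sum_{i=1}^t\ell(Y^{-i},x_i)\le k\,(2V[Y]+2\rho).
\]
\end{lemma}

\begin{proof}
Draw a half-sample $S$ of $Y$. Let $\sigma_i=1$ if entry $i$ is dropped and $\sigma_i=-1$ if it is kept. Write $v_i=v(x_i;u_S)$ and $V=V_S(u_S)$. Given $\sigma_i=1$, the sequence $S$ is a half-sample of $Y^{-i}$. Together with the convexity of $v$, this gives
\[
v(x_i;u[Y^{-i}])\le\E[(1+\sigma_i)v_i],\qquad V[Y^{-i}]=\E[(1+\sigma_i)V].
\]
Fix a set $A$ of at most $k$ indices. The sum $\sum_{i\in A}(1-\sigma_i)v_i$ is twice the total violation of at most $k$ entries of $S$, so it is at most $2kV$. Writing $1+\sigma_i=(1-\sigma_i)+2\sigma_i$ and using Lemma~\ref{lem:rad} and \eqref{eq:params}, we get
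\begin{equation}\label{eq:loo}
\sum_{i\in A}v(x_i;u[Y^{-i}])\le2kV[Y]+2\,\E\sup_u\sum_{i\in A}\sigma_iv(x_i;u)\le k(2V[Y]+2\rho).
\end{equation}
If $|A|=k$, then since $0\le V\le1$,
\[
\sum_{i\in A}V[Y^{-i}]\ge kV[Y]-\E\Big|\sum_{i\in A}\sigma_i\Big|\ge kV[Y]-\sqrt k\ge k(V[Y]-\rho).
\]
So $\sum_{i\in A}\big(v(x_i;u[Y^{-i}])-2V[Y^{-i}]-4\rho\big)\le0$ for every $A$ of size $k$. It follows that fewer than $k$ indices have $\ell(Y^{-i},x_i)>0$. Apply \eqref{eq:loo} to the set of these indices, which does not depend on the signs.
\end{proof}

We finish with the forward and backward martingale argument of Aden-Ali et al.\ (2023). We give it in full because our leave-one-out bound depends on the data. Let $X^1=(x_1,\dots,x_{2n_1})$ and $Y_j=(x_1,\dots,x_j)$. For $n_1\le j<2n_1$, let $\mathcal G_j$ be generated by the multiset of $Y_{j+1}$ and by $x_{j+2},\dots,x_{2n_1}$. Put
\[
\ell_j=\ell(Y_j,x_{j+1}),\qquad a_j=\E[\ell_j\mid Y_j]=\E_{x\sim\Px}\,\ell(Y_j,x),\qquad b_j=\E[\ell_j\mid\mathcal G_j].
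\]
On $[0,1]$ we have $2^{-y}\le1-y/2$ and $2^y\le1+y$. Hence
\[
\E\prod_j2^{-\ell_j}e^{a_j/2}\le1\qquad\text{and}\qquad\E\prod_j2^{\ell_j}e^{-b_j}\le1.
\]
For the first bound, remove the factors from last to first by conditioning on $Y_j$. For the second, remove them from first to last by conditioning on $\mathcal G_j$, which determines all later factors. By Cauchy--Schwarz, $\E\exp\sum_j(a_j/4-b_j/2)\le1$. So with probability at least $1-\delta_0$,
\[
\sum_ja_j\le2\sum_jb_j+4\log(1/\delta_0).
\]
By exchangeability and Lemma~\ref{lem:loo}, $b_j\le k(2V[Y_{j+1}]+2\rho)/n_1$. Moreover, $\sum_jV[Y_{j+1}]\le n_1\bar V+1$. From \eqref{eq:params} we have $2/n_1\le\rho$ and $\log(1/\delta_0)\le\rho k/2$. Thus $\sum_jb_j\le k(2\bar V+3\rho)$, and
\[
\sum_ja_j\le2k(2\bar V+4\rho).
\]
The pair $\bar u$ is the average of the pairs $u[Y_j]$, so by convexity
\[
v(x;\bar u)\le2\bar V+4\rho+\frac1{n_1}\sum_j\ell(Y_j,x).
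\]
By Markov's inequality, the last term exceeds $2\bar V+4\rho$ on a set of $\Px$-mass at most $2k/n_1\le\beta/4$. \qed

\subsection{Concentration of the Value of the Game}

Let $\widehat G(B)=\E_{S\sim X^2}\widehat G_S(B)$.

\begin{lemma}\label{lem:value}
Fix $B$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta_0$, $\ |\bar G(B)-G(B)|\le B\rho$.
\item[(b)] With probability at least $1-3\delta_0$, $\ |\widehat G(B)-G(B)|\le3B\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S\sim\Px^s$ for a fixed $s$. Put $Z=k+kG_S(B)/B\in[k,2k]$, and let $Z_i$ be the same quantity for $S^{-i}$. Deleting an entry cannot increase $V_S$, so $Z_i\le Z$.

Let $\lambda^\circ$ be a maximin strategy for $S$. Move its mass on the coordinates $(i,\pm)$ to the dummy coordinates, whose total capacity is $1$. This gives a strategy for $S^{-i}$. Against any $u$, the payoff falls by at most $B\max\{\lambda^\circ_{i,+},\lambda^\circ_{i,-}\}$, because at most one of $r(u)_{i,\pm}$ is positive and neither exceeds $1$. Hence
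\[
Z-Z_i\le k\max\{\lambda^\circ_{i,+},\lambda^\circ_{i,-}\}\le1,\qquad\sum_i(Z-Z_i)\le k\le Z.
\]
So $Z$ is self-bounding, and $\log\E e^{\theta(Z-\E Z)}\le2k\theta^2$ for $|\theta|\le1$. Taking $\theta=\pm\rho/4$ and $W=|Z-\E Z|/k$ gives
\[
\E e^{(\rho k/4)(W-\rho)}\le2e^{-\rho^2k/8}\le\delta_0.
\]
Each fixed sequence of distinct indices selects an i.i.d.\ sample from $X^1$. Therefore $|\bar G(B)-G(B)|/B$ is at most a fixed convex combination of such variables $W$. Apply Lemma~\ref{lem:light}(a).

(b) Fix $X^2$ and a subsample $S$. Let $(u^\circ,\lambda^\circ)$ be a saddle point of $\Ls$, with $u^\circ=(\psi^\circ,\gamma^\circ)$. Let $\widehat\Ls,\widehat R,\widehat r$ be the versions of $\Ls,R,r$ computed on $F^2$. Since $u^\circ$ is a best response to $\lambda^\circ$, for $\Q$-almost every $f$ the distribution $\psi^\circ_f$ is supported on minimizers in \eqref{eq:best}. The optimal choices of $\gamma$ do not depend on the task distribution. So, almost surely, $u^\circ$ also minimizes $\widehat\Ls(\cdot,\lambda^\circ)$, and
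\[
\widehat\Ls(u^\circ,\lambda^\circ)\le\widehat G_S(B)\le\max_\lambda\widehat\Ls(u^\circ,\lambda).
\]
With $\Ls$ in place of $\widehat\Ls$, both outer terms equal $G_S(B)$. Hence
\[
\frac{|\widehat G_S(B)-G_S(B)|}B\le\frac{|\widehat R(\psi^\circ)-R(\psi^\circ)|}B+\|\widehat r(u^\circ)-r(u^\circ)\|_\Lambda.
\]
Lemma~\ref{lem:light}(b) covers both terms, the first because of \eqref{eq:range}. Averaging over $S\sim X^2$ shows that $|\widehat G(B)-\E_{S\sim X^2}G_S(B)|\le2B\rho$ with probability at least $1-2\delta_0$. Now apply part (a) to $X^2$, which has the same law as $X^1$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:bag} and \ref{lem:scale}}\label{app:scale}

\begin{proof}[Proof of Lemma \ref{lem:bag}]
Given the data, BAG averages $K$ independent draws. We have $q_S\in[-2,1]$ and $\Er(x,\psi_S)-\gamma_S\in[-1,1]$, and $R(\psi_S)\in[0,B]$ by \eqref{eq:range}. By Hoeffding's inequality, each of the following fails with probability at most $\delta_0$:
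\[
|q-\bar q|\le\rho,\qquad R(\psi)\le R(\bar\psi)+B\rho,\qquad\Ps_{x\sim\Px}\big(v(x;u)>v(x;\bar u)+\rho\big)\le\beta/4.
\]
For the last one, bound the failure probability at each fixed $x$ by $\beta\delta_0/4$ and then use Markov's inequality. Assume these three events, the events of Theorems~\ref{thm:Q} and~\ref{thm:P}, and the event of Lemma~\ref{lem:value}(a) at each of $B/2$, $B$ and $2B$. The total failure probability is at most $9\delta_0$.

(i) We have $0\le\bar V\le\bar q+2\rho\le q+3\rho$. Outside a set of mass $\beta/2$, $\ v(x;u)\le4\bar V+9\rho\le4q+21\rho$.

(ii) Almost surely, $\psi^\star$ with a suitable $\gamma^\star$ has zero violation on all of $X^1$. So $\bar G(B)\le R(\psi^\star)$, and
\[
R(\psi)\le\bar G(B)+2B\rho-B\bar q\le R(\psi^\star)+B(3\rho-q).
\]

(iii) For $B'\in\{B/2,2B\}$, use $u_S$ as a candidate in the definition of $G_S(B')$. This gives
\[
\bar G(B')\le R(\bar\psi)+B'\bar V\le\bar G(B)+(B'-B)\bar q+(B+2B')\rho.
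\]
Hence $(B'-B)\bar q\ge G(B')-G(B)-(2B+3B')\rho$. The two choices of $B'$ give $\Gamma(B)-8\rho\le\bar q\le\Gamma(B/2)+7\rho$. Finally, use $|q-\bar q|\le\rho$.
\end{proof}

To compute $\widehat G_S(B)$ in SCALE, run PASS with the payoff $r_{f_t}(u_t)$ replaced by the exact average $\widehat r(u_t)$ over $F^2$. This takes $O(T^2)$ oracle calls. The number $\frac1T\sum_t\widehat\Ls(u_t,\lambda_t)$ is at most $\widehat G_S(B)$, because each $u_t$ is a best response. By \eqref{eq:regret}, it is at least $\max_\lambda\widehat\Ls(\frac1T\sum_tu_t,\lambda)-B\rho\ge\widehat G_S(B)-B\rho$.

\begin{proof}[Proof of Lemma \ref{lem:scale}]
Define $\widehat\Gamma$ and $\widetilde\Gamma$ from $\widehat G$ and $\widetilde G$ as $\Gamma$ was defined from $G$. The function $\widehat G$ is concave for every data set, so $\widehat\Gamma$ is nonincreasing.

By Hoeffding's inequality and the choice of $K$, with probability at least $1-\delta_0$ we have $|\widetilde G(B_l)-\widehat G(B_l)|\le2B_l\rho$ for all $l\le L+1$. This union bound involves only the algorithm's own randomness. It gives $|\widetilde\Gamma-\widehat\Gamma|\le6\rho$ on the whole grid $\{B_0,\dots,B_L\}$. Since $0\le\widehat G\le1$, we have $\widehat\Gamma(B_L)\le\rho$, so some grid point passes the test in SCALE.

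Let $B'$ be the largest grid point with $\Gamma(B')>63\rho$, and let $B''$ be the smallest with $\Gamma(B'')<33\rho$. If either does not exist, the corresponding half of the lemma is trivial. Both points are deterministic. Apply Lemma~\ref{lem:value}(b) at $B',2B',B'',2B''$. With probability at least $1-12\delta_0$, we get $|\widehat\Gamma-\Gamma|\le9\rho$ at $B'$ and at $B''$.

Every grid point $B\le B'$ then has $\widetilde\Gamma(B)\ge\widehat\Gamma(B')-6\rho>48\rho$. So $\widehat B>B'$, which means that $\Gamma(\widehat B)\le63\rho$. Also $\widetilde\Gamma(B'')<48\rho$, so $\widehat B\le B''$. If $\widehat B\ne B_0$, then $\widehat B/2$ is a grid point below $B''$, and therefore $\Gamma(\widehat B/2)\ge33\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Simultaneous Generalization}

Fix an $(\alpha,0)$-AIF mapping $\psi^\star$ with $\err(\psi^\star)\le\opt(\alpha)+\eps/4$. By Lemma~\ref{lem:rad} and the choice of $n_0$, with probability at least $1-\delta_0$ the average of $\Er(\cdot,\psi)$ over $X^0$ is within $\eps/8$ of $\err(\psi)$ for every mapping $\psi$. That average differs from $R(\psi)$ by a term independent of $\psi$. Hence
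\begin{equation}\label{eq:uc}
\err(\psi)-\err(\psi^\star)\le R(\psi)-R(\psi^\star)+\eps/4\qquad\text{for all }\psi.
\end{equation}
Given $X^0$, the penalty $\widehat B$ is independent of $X^1$, $F^1$ and the randomness of BAG. So Lemma~\ref{lem:bag} applies to both calls in Step 2. Its conclusions for both calls, Lemma~\ref{lem:scale} and \eqref{eq:uc} hold together with probability at least $1-(18+13+1)\delta_0=1-\delta$. Assume that they do. Write $u^\pm=(\psi^\pm,\gamma^\pm)$, and let $u=(\psi,\gamma)$ be the pair formed in Step 3. Note that $pq^-=\min\{q^-,24\rho\}$.

\emph{Fairness.} We have $q^+\le\Gamma(\widehat B)+9\rho\le72\rho$. By convexity and Lemma~\ref{lem:bag}(i), outside a set of mass $\beta$,
\[
v(x;u)\le4pq^-+4(1-p)q^++21\rho\le405\rho\le\kappa/2.
\]
Put $\widehat\gamma=(1-\eps/2)\gamma+\eps/4$. Outside the same set,
\[
|\Er(x,\widehat\psi)-\widehat\gamma|\le\Big(1-\frac\eps2\Big)\Big(\alpha+\frac\kappa2\Big)\le\alpha-\frac{\alpha\eps}2+\frac{\tau+\alpha\eps}2\le\alpha+\tau.
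\]

\emph{Accuracy.} Let $B=\widehat B/2$. By Lemma~\ref{lem:bag}(ii) and $q^+\ge-3\rho$,
\[
R(\psi^-)-R(\psi^\star)\le B(3\rho-q^-),\qquad R(\psi^+)-R(\psi^\star)\le4B(3\rho-q^+)\le24B\rho.
\]
Therefore $R(\psi)-R(\psi^\star)\le B(24\rho-pq^-)$. If $\widehat B\ne B_0$, then $q^-\ge\Gamma(B)-9\rho\ge24\rho$, and this bound is zero. If $\widehat B=B_0$, then $pq^-\ge-3\rho$, and the bound is at most $27B_0\rho/2\le\eps/4$. In both cases \eqref{eq:uc} gives $\err(\psi)\le\opt(\alpha)+3\eps/4$. Mixing in the coin adds at most $\eps/4$.

\emph{Resources.} The algorithm uses $n=n_0+4n_1$ individuals and $m=2T$ tasks. SCALE makes $O(LKT^2)$ oracle calls, and each call to BAG makes $KT$. The output is a mixture of the coin and of $2KT$ mappings of the form \eqref{eq:best}. Each of these reads only the labels on $X^0$ and $X^1$ and calls the oracle once. \qed

\section{Proofs of Section \ref{sec:lower}}

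We prove four separate bounds, which together give Theorem~\ref{thm:lower}. Throughout, $c$ is sufficiently small and labels are written as $\pm1$. Symbols introduced here are local to this appendix.

\subsection{Preliminary Tools}

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the bound $\mathrm{KL}\le\chi^2$, and the following two inequalities, valid for any event $E$:
\begin{equation}\label{eq:kl}
\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2,\qquad P(E^c)+P'(E)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.
\end{equation}
The first follows from data processing, and the second is the Bretagnolle--Huber inequality (see Tsybakov, 2009, Chapter 2). By the $\chi^2$ bound, random signs with means $\mu$ and $\mu'$, where $|\mu'|\le1/2$, have divergence at most $2(\mu-\mu')^2$.

In every instance, $\Px$ is uniform on $\{1,\dots,d'\}\times\{1,\dots,M\}$ for some $d'\le d$. The individuals with first coordinate $i$ form \emph{cell} $i$. To generate a task, draw a hidden \emph{state} $\omega$ and then draw the labels independently, with means $\mu_\omega(x)$. Labels outside the support of $\Px$ are $+1$.

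A mapping is described by its mean prediction $a_i(f)\in[-1,1]$ on each cell. For $x$ in cell $i$, define the \emph{advantage}
\[
A(x)=1-2\Er(x,\psi)=\E[a_i(f)f(x)].
\]
A \emph{comparator} is a mapping whose advantages lie in an interval of length $4\alpha$. Such a mapping is $(\alpha,0)$-AIF. We may let a comparator depend on $\omega$, because replacing $a_i$ by $\E[a_i\mid f]$ preserves all advantages. A successful mapping has two properties.
\begin{itemize}
\item Some interval $I$ of length $4(\alpha+\tau)$ contains $A(x)$ for all but a $\beta$ fraction of individuals.
\item Its mean advantage is at least that of any comparator, minus $2\eps$.
\end{itemize}
For a fixed mapping and $x$ in cell $i$, put $b_i(\omega)=\E[a_i\mid\omega]$, $\ \xi_\omega(x)=\mathrm{Cov}(a_i,f(x)\mid\omega)$ and $\xi(x)=\E_\omega\xi_\omega(x)$. Given $\omega$, the centered labels are orthogonal and have variance at most $1$. The definition of covariance and Bessel's inequality give
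\begin{equation}\label{eq:bessel}
A(x)=\E_\omega[b_i(\omega)\mu_\omega(x)]+\xi(x),\qquad\sum_{x\text{ in cell }i}\xi_\omega(x)^2\le1-b_i(\omega)^2.
\end{equation}
By Jensen's inequality, $\sum_x\xi(x)^2\le1$ in each cell. Put $\zeta=M^{-1/2}$. The average of $\xi$ over a cell is then at most $\zeta$, and at most $M/16$ members of a cell have $|\xi(x)|>4\zeta$.

\subsection{Individuals Needed for Accuracy}

Take $d'=d$ and $M\ge\eps^{-2}$. Let $\omega$ be uniform on $\{\pm1\}^d$, and let $\mu_\omega(x)=8\eps\omega_i$ on cell $i$. The comparator $a_i=\omega_i$ gives everyone advantage $8\eps$.

Suppose that the training sample has $n_i$ points in cell $i$. For any mapping the learner can output, $\E[a_i\omega_i]$ is at most the total variation distance between the laws of the visible labels given $\omega_i=1$ and given $\omega_i=-1$. By Pinsker's inequality, this is at most $16\eps\sqrt{n_i}$. By \eqref{eq:bessel} and concavity of the square root, the mean advantage is at most $128\eps^2\sqrt{n/d}+\eps$. Success requires it to be at least $6\eps$. Hence $n=\Omega(d/\eps^2)$.

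\subsection{Individuals and Tasks Needed for Fairness}

Set
\[
N=\lfloor(2048\kappa)^{-2}\rfloor,\qquad g=\frac1{2\sqrt N},\qquad J=\Big\lfloor\frac1{16\beta}\Big\rfloor,\qquad M=2NJ.
\]
Then $1024\kappa\le g\le2048\kappa$, $\ \zeta\le8\sqrt\beta\,g$ and $4\beta M\le N/2\le M/4$. Half of each cell is called \emph{upper}. The other half is divided into $N$ blocks of size $J$, and one individual in each block is \emph{marked}.

There are two equally likely states. In state $0$, all means are zero. In state $1$, the mean is $\frac12$ for upper individuals, $\frac12-8\alpha-g$ for marked individuals, and $\frac12-8\alpha$ for the rest. The average $\bar\mu$ of $\mu_1$ over a cell is at least $1/4$.

The comparator predicts $+1$ in state $1$. In state $0$, let $\Sigma$ be the sum of the $N$ marked labels in the cell. For each marked $x$, Khintchine's inequality gives
\[
\E[\mathrm{sign}(\Sigma)f(x)\mid\omega=0]=\E[\,|\Sigma|\mid\omega=0]/N\ge1/\sqrt{3N}\ge g.
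\]
The comparator predicts the multiple of $\mathrm{sign}(\Sigma)$ that makes this correlation exactly $g$. Its advantage is then $\frac14$ for upper individuals and $\frac14-4\alpha$ for everyone else. Its mean advantage is at least $\bar\mu/2$.

\begin{lemma}[Marked Individuals Must Be Compensated]\label{lem:marked}
For every successful mapping, at least $d'N/16$ marked individuals have $\xi_0(x)\ge g/4$.
\end{lemma}

\begin{proof}
Write $b_i=b_i(1)\le1$, and let $\bar b$ be the average of the $b_i$. The mean advantage is at most $\bar b\bar\mu/2+\zeta$, so $1-\bar b\le8(2\eps+\zeta)$. Put $\eta=32\eps+16\zeta$. By Markov's inequality, at most half of the cells have $b_i<1-\eta$. Likewise, at most a quarter of the cells have more than $4\beta M$ members with advantage outside $I$. So at least $d'/4$ cells have neither property. Fix one of them, cell $i$.

Since $M/2>M/4+M/16$, the cell contains an upper individual $x^\circ$ with $A(x^\circ)\in I$ and $|\xi(x^\circ)|\le4\zeta$. It also contains at least $N/2$ marked individuals $x$ with $A(x)\in I$. For each of them,
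\[
4(\alpha+\tau)\ge A(x^\circ)-A(x)=b_i(4\alpha+g/2)+\xi(x^\circ)-\xi(x).
\]
Using $b_i\ge1-\eta$, we obtain
\[
\xi(x)\ge\frac g2-(4\tau+128\alpha\eps)-\Big(64\alpha\zeta+\frac{\eta g}2+4\zeta\Big)\ge\frac g4.
\]
Here the first bracket is at most $128\kappa\le g/8$, and the second is at most $g/8$ when $c$ is small. Thus $\xi_0(x)+\xi_1(x)\ge g/2$.

By \eqref{eq:bessel}, the sum of $\xi_1(x)^2$ over the cell is at most $2\eta$. So at most $32\eta/g^2=128\eta N\le N/4$ members have $\xi_1(x)>g/4$. This leaves at least $N/4$ marked members of the cell with $\xi_0(x)\ge g/4$.
\end{proof}

\emph{The bound on $n$.} Take $d'=d$ and any choice of marked individuals. If $x$ is not in the training sample, the learned mapping does not see $f(x)$, so $\xi_0(x)=0$. Success therefore requires the sample to contain at least $dN/16$ marked individuals. Their total mass is $1/(2J)\le16\beta$. By Markov's inequality, the success probability is at most $256\beta n/(dN)$. Hence
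\[
n\ge\frac{dN}{512\beta}=\Omega\Big(\frac d{\beta\kappa^2}\Big).
\]

\emph{The bound on $m$.} Take $d'=1$, and choose the marked individual of each block uniformly and independently. The list $U=\{x:\xi_0(x)\ge g/4\}$ is determined by the learned mapping alone, because the law of a task in state $0$ does not depend on the marks. By \eqref{eq:bessel}, $|U|\le16/g^2=64N$. Let $E$ be the event that $U$ contains at least $N/16$ marked individuals. Let $P$ be the joint law of the marks and the learner's output. By Lemma~\ref{lem:marked}, $P(E)\ge1/2$.

Let $P'$ be the joint law when the marks are drawn in the same way but the training tasks are generated as if nobody were marked. Under $P'$, the list is independent of the marks. Given $U$, the number of marked individuals in it is a sum of independent indicators, with mean at most $64N/J$. The Chernoff bound gives $P'(E)\le(1024e/J)^{N/16}$.

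Given the marks, the state and all the labels of one task contribute divergence at most $\frac12\cdot N\cdot2g^2=\frac14$. By data processing, $\mathrm{KL}(P\|P')\le m/4$, whatever $n$ is. The first inequality in \eqref{eq:kl} now gives
\[
\frac m4\ge\frac N{32}\log\frac J{1024e}-\log2,\qquad\text{so}\qquad m=\Omega\Big(\frac{\log(1/\beta)}{\kappa^2}\Big).
\]

\subsection{Tasks Needed for Confidence}

Take $d'=1$, and let $M$ be a multiple of $4$ with $\zeta\le\min\{\eps,\kappa\}$. Split the cell into two equal clusters, and split each cluster into an upper and a lower half. Now put $g=128\kappa\le1/16$. For $z=\pm1$, define $\Q_z$ by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|l|}
\hline
state & probability & label means\\\hline
$0$ & $1/2$ & $1/2$ on the upper halves, $1/2-8\alpha$ on the lower halves\\
$1$ & $p_1=1/8+zg$ & $1$ on the first cluster, $0$ on the second\\
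$2$ & $p_2=1/8-zg$ & $0$ on the first cluster, $1$ on the second\\
$3$ & $1/4$ & $1$ on the first cluster, $-1$ on the second\\\hline
\end{tabular}
\end{center}
The comparator has mean prediction $1$ in states $0,1,2$ and $-4zg$ in state $3$. Its advantage at $x$ is $\mu_0(x)/2+1/8$, which ranges over an interval of length $4\alpha$.

We claim that no mapping is successful for both values of $z$. For a fixed mapping, the numbers $b(\omega)=\E[a_1\mid\omega]$ do not depend on $z$. Suppose that the mapping is successful for $\Q_z$. Comparing mean advantages gives
\[
\Big(\frac14-2\alpha\Big)(1-b(0))+\frac{p_1}2(1-b(1))+\frac{p_2}2(1-b(2))\le2\eps+\zeta\le3\eps.
\]
So $b(0)\ge1-24\eps$, and $b(1),b(2)\ge1-96\eps\ge1/2$. Apart from the terms $\xi(x)$, the advantage in each half of the first cluster exceeds that in the corresponding half of the second by
\[
\Delta_z=p_1b(1)-p_2b(2)+b(3)/2.
\]
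Since $\beta+1/16<1/4$, each of the four halves contains an individual with $A(x)\in I$ and $|\xi(x)|\le4\zeta$. Comparing the upper half of each cluster with the lower half of the other gives
\[
4\alpha b(0)+|\Delta_z|\le4(\alpha+\tau)+8\zeta.
\]
Hence $|\Delta_z|\le4\tau+96\alpha\eps+8\kappa<g$. On the other hand, $\Delta_{1}-\Delta_{-1}=2g(b(1)+b(2))\ge2g$. This proves the claim.

By data processing and the $\chi^2$ bound for the laws of the state, $\mathrm{KL}(\Q_1\|\Q_{-1})\le128g^2$. Apply the second inequality in \eqref{eq:kl} to the event that the learner's output is successful for $\Q_1$. This gives $2\delta\ge\frac12e^{-128mg^2}$, so $m=\Omega(\log(1/\delta)/\kappa^2)$.

Combining the four bounds, and decreasing $c$ if necessary, proves Theorem~\ref{thm:lower}. \qed

\end{document}
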